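# Berry–Esseen bounds for law-invariant coherent risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove quantitative versions of the central limit theorem of Belomestny and Krätschmer for plug-in estimates of law-invariant coherent risk measures, for independent identically distributed data. Under their continuity condition and a weaker integrability condition, we bound the Wasserstein and Kolmogorov distances between the estimation error and an explicit functional of a Brownian bridge which depends on the sample size $n$. The Kolmogorov bound involves a nondegeneracy constant. No smoothness of the risk measure or of the distribution is required. For bounded data and Lipschitz risk measures the rate is $n^{-1/2}$, and the slower rates obtained for power-type loss tails cannot be improved in general. Under the hypotheses of the original theorem we obtain convergence to its limit in total variation, unless the risk equals the largest possible loss. Convergence to that limit can be arbitrarily slow.

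## 1 Introduction

A coherent risk measure in the sense of Artzner et al. (1999) assigns a capital requirement to a financial position. If it is law-invariant, it is a functional $\rho$ of the distribution function $F$ of the position, and it is usually estimated by its value at the empirical distribution function $F_n$. By the representation of Kusuoka (2001), $\rho$ is a supremum of concave functionals of $F$. In general it is neither differentiable, nor convex, nor concave in $F$, and the error $T_n=\sqrt n\,[\rho(F_n)-\rho(F)]$ need not be asymptotically normal.

Following work of Pflug and Wozabal (2010) and Beutner and Zähle (2010), Belomestny and Krätschmer (2012, Theorem 3.1) showed that $T_n$ converges in law to the maximum $M$ of a Gaussian process. They assume a continuity condition (AC), an integrability condition (AI), and that $F$ is piecewise continuously differentiable with positive derivative. Krätschmer et al. (2015) obtained such limits for many types of data from quasi-Hadamard differentiability. Guigues et al. (2016) and Dentcheva et al. (2017) treated special classes of risk measures and related optimization problems. These limit theorems come without error bounds.

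The finite-sample results of Bartl and Tangpi (2023) and Kania (2026) control the size of the estimation error, but do not approximate its law. Berry–Esseen bounds such as those of van Zwet (1984) and Chen and Shao (2007) apply when the statistic is close to a single sum of independent variables. We know of no such bound for general law-invariant coherent risk measures.

Our contribution has three parts. All of them concern i.i.d. data and assume (AC). Let $\psi_\rho(t)$ be the risk of a unit loss occurring with probability $t$, and put

$$r_n=\frac1{\sqrt n}\int_{\{0<F<1\}}\frac{\psi_\rho(F)}{F}\,\min\{1,\,nF(1-F)\}\,dx. \tag{1}$$

1. For every $F$ with $r_n<\infty$, the law of $T_n$ is within $Cr_n$ in Wasserstein distance of the law of an explicit, $n$-dependent functional of a Brownian bridge. The constant $C$ is absolute. The same bound, divided by a nondegeneracy constant, holds in Kolmogorov distance. Condition (AI) implies $r_n\to0$. If $F$ has a suitably regular density, the functional may be taken to be the supremum of a Gaussian process with drift.

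2. Under (AI), and if the support of $F$ is an interval, we determine the Wasserstein distance between $T_n$ and $M$ up to an explicit remainder. Under the hypotheses of Belomestny and Krätschmer we prove convergence in total variation, provided that the risk is smaller than the largest possible loss.

3. Examples show that the order $r_n$ is attained. They also show that the distance to $M$ can tend to zero arbitrarily slowly, so a general rate requires an approximating law which depends on $n$.

Section 2 fixes the notation, Section 3 states the main results, and Section 4 discusses their sharpness. The tools are collected in Section 5 and proved in Section 6. Section 7 derives the results of Sections 3 and 4 from them. Some elementary facts are placed in the appendix.

## 2 Main setup

Let $\mathcal X$ be a vector space with $L^\infty\subseteq\mathcal X\subseteq L^1$ over an atomless probability space, and let $\mathbb F_{\mathcal X}$ consist of the distribution functions $F_X$ of its members. A mapping $\rho:\mathbb F_{\mathcal X}\to\mathbb R$ is a *law-invariant coherent risk measure* if $X\mapsto\rho(F_X)$ is nonincreasing and sublinear, and $\rho(F_{X+c})=\rho(F_X)-c$ for $c\in\mathbb R$. Its *associated distortion function* is $\psi_\rho(t)=\rho(F_{-Y})$, where $Y$ is a Bernoulli variable with mean $t$. We assume throughout:

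**(AC)** $\mathcal X$ is closed under $\wedge$ and $\vee$, $\ \lim_{k\to\infty}\rho(F_{-(X-k)^+})=0$ for nonnegative $X\in\mathcal X$, and $\psi_\rho(0+)=0$.

Under (AC) there is a set $\Psi$ of continuous, concave, nondecreasing functions $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, compact in the uniform metric, such that

$$\rho=\sup_{\psi\in\Psi}\rho_\psi,\qquad \psi_\rho=\sup_{\psi\in\Psi}\psi,\qquad \rho_\psi(F):=\int_{-\infty}^0\psi(F)\,dx-\int_0^\infty[1-\psi(F)]\,dx$$

(Belomestny and Krätschmer (2012), Proposition 5.1; Krätschmer et al. (2015), Theorem 2.2). We fix such a set. Each $\psi$ is extended by $0$ to the left of $0$ and by $1$ to the right of $1$, and $\psi'$ denotes its right derivative.

The function $w(t)=\psi_\rho(t)/t$ is nonincreasing and at least $1$, and $tw(t)$ is nondecreasing. Concavity gives

$$|\psi(t)-\psi(p)|\le w(p)|t-p|,\qquad 0\le\psi'(p)\le w(p)\qquad(\psi\in\Psi,\ t\in\mathbb R,\ 0<p<1). \tag{2}$$

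Let $X_1,X_2,\dots$ be independent with distribution function $F\in\mathbb F_{\mathcal X}$ and left-continuous quantile function $q_F$. Let $n\ge2$, and put

$$v=F(1-F),\qquad J=\{0<F<1\},\qquad J_n=\{1/n<F<1-1/n\},\qquad \delta(\psi)=\rho(F)-\rho_\psi(F).$$

Then, almost surely,

$$T_n=\sup_{\psi\in\Psi}\{\mathcal D_n(\psi)-\sqrt n\,\delta(\psi)\},\qquad \mathcal D_n(\psi)=\sqrt n\int_J[\psi(F_n)-\psi(F)]\,dx.$$

Let $B$ be a Brownian bridge and $H_n=F+n^{-1/2}B(F)$. Our two approximations of $T_n$ are

$$Z_n=\sup_{\psi\in\Psi}\Big\{\sqrt n\int_{J_n}[\psi(H_n)-\psi(F)]\,dx-\sqrt n\,\delta(\psi)\Big\}$$

and its linearization

$$M_n=\sup_{\psi\in\Psi}\{G_n(\psi)-\sqrt n\,\delta(\psi)\},\qquad G_n(\psi)=\int_{J_n}\psi'(F)B(F)\,dx.$$

We write $d_W$, $d_K$ and $d_{TV}$ for the $L^1$-Wasserstein, Kolmogorov and total variation distances between the laws of two random variables, and $|I|$ for the Lebesgue measure of a set $I$. The letter $C$ always denotes an absolute constant.

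## 3 Main results

We use two integrability conditions.

**(AW)** $\displaystyle\int_J w(F)\,v\,dx<\infty$.

**(AI)** $\displaystyle\int_J w(F)\sqrt v\,dx<\infty$.

Since $\lambda\psi_\rho(t)\le\psi_\rho(\lambda t)\le\psi_\rho(t)$ for $0<\lambda<1$, condition (AI) is equivalent to the condition of that name in Belomestny and Krätschmer (2012). The weaker condition (AW) says that $r_n$ is finite. Nondegeneracy is measured by

$$s_n=\sup\Big\{(x_2-x_1)\sqrt{F(x_1)}\,\big[1-\psi_\rho(F(x_2))\big]\ :\ x_1<x_2\text{ in }J_n\Big\},$$

with $\sup\emptyset=0$. Bounds with a vanishing denominator are void.

**Theorem 3.1.** *Under (AC) and (AW), for every $n\ge2$,*

$$d_W(T_n,Z_n)\le C\,r_n,\qquad d_K(T_n,Z_n)\le C\,\frac{r_n}{s_n}.$$

**Remark 3.2.** Under (AI) we have $r_n\to0$ by dominated convergence, because $n^{-1/2}\min\{1,nv\}\le\min\{n^{-1/2},\sqrt v\}$. The sequence $(s_n)$ is nondecreasing, and it is eventually positive if

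$$\rho(F)<-\operatorname{ess\,inf}X_1. \tag{3}$$

Indeed, if $\psi_\rho(F(x))=1$, then by compactness $\psi(F(x))=1$ for some $\psi\in\Psi$, so that $\rho(F)\ge-x$. Under (3) we may therefore take any $x_1<x_2$ in $]\operatorname{ess\,inf}X_1,-\rho(F)[$.

The cost of linearization depends on how flat $F$ can be. Let $\mathcal A$ be the partition of $]0,1[$ into the intervals $]2^{-k-1},2^{-k}]$ and $]1-2^{-k},1-2^{-k-1}]$, $k\ge1$. For $A\in\mathcal A$ put

$$I_A=J_n\cap F^{-1}(A),\qquad t_A=\tfrac12\inf A,\qquad w_A=w(t_A),$$

and define

$$\omega_A(\varepsilon)=\sup_t\big|\{x\in I_A: t\le F(x)\le t+\varepsilon\}\big|,\qquad \ell_n=\sum_{A\in\mathcal A}w_A\sqrt{|A|}\;\omega_A\big(\sqrt{|A|/n}\big).$$

Let $\sigma_n$ be the infimum of the standard deviation of $G_n(\psi)$ over the convex hull of $\Psi$. The term $\ell_n$ is of order at most $r_n$ under the following condition.

**(AR)** $F$ has a density $f$ which is positive on $J$, and there is $\Lambda\ge1$ such that $f(x)\le\Lambda f(y)$ whenever $F(x)$ and $F(y)$ lie in the same $A\in\mathcal A$.

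Differentiating $\log f(q_F)$ shows that (AR) follows from the condition $\sup_J v|f'|/f^2<\infty$ of Csörgő and Révész (1978). It thus holds for normal, Student, Pareto and uniform distributions, among others.

**Theorem 3.3.** *Under (AC) and (AW), for every $n\ge2$,*

$$d_W(T_n,M_n)\le C(r_n+\ell_n),\qquad d_K(T_n,M_n)\le C\,\frac{r_n+\ell_n}{\sigma_n},$$

*and $\sigma_n\ge s_n$. If (AR) holds as well, then $\ell_n\le8\Lambda r_n$.*

We now pass to the limit. Under (AI) define

$$G(\psi)=\int_J\psi'(F)B(F)\,dx,\qquad S=\{\psi\in\Psi:\delta(\psi)=0\},\qquad M=\sup_{\psi\in S}G(\psi).$$

This $M$ is the limit found by Belomestny and Krätschmer. Let $\sigma$ be defined like $\sigma_n$, with $G$ in place of $G_n$, and put

$$b_n=\mathbb E\Big[\sup_{\psi\in\Psi}\{G(\psi)-\sqrt n\,\delta(\psi)\}-M\Big],\qquad e_n=r_n+\ell_n+\int_{J\setminus J_n}w(F)\sqrt v\,dx.$$

For the total variation distance we need a small absolutely continuous component.

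**(AD)** There are $x_1<x_2$ and $c>0$ such that $\psi_\rho(F(x_2))<1$ and $dF\ge c\,dx$ on $]x_1,x_2[$.

**Theorem 3.4.** *Assume (AC) and (AI), and let $F$ be strictly increasing on $J$. Then $S$ is nonempty and compact, $G$ has continuous paths, $\sigma\ge\sup_n s_n$, $e_n\to0$ and $b_n\to0$. Moreover:*

*(i) $|d_W(T_n,M)-b_n|\le Ce_n$.*

*(ii) $d_K(T_n,M)\le Ce_n/\sigma+2\sqrt{b_n/\sigma}$.*

*(iii) If (AD) holds, then $d_{TV}(T_n,M)\le L\sqrt{e_n+b_n}$, with $L$ independent of $n$.*

The next statement has exactly the hypotheses of Theorem 3.1 in Belomestny and Krätschmer (2012).

**Corollary 3.5.** *Assume (AC) and (AI). Suppose that $F$ has finitely many jumps and, apart from these, is continuously differentiable with positive derivative between the endpoints of its support. Then $d_W(T_n,M)\to0$. If (3) holds, then also $d_{TV}(T_n,M)\to0$.*

Condition (3) cannot be omitted. Take $\Psi=\{t\mapsto 2t\wedge1\}$ and $X_1=(U-1/2)^+$ with $U$ uniform on $[0,1]$. Then $M=0$, whereas $\mathbb P(T_n<0)\to1/2$.

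**Remark 3.6.** The proofs of Theorems 3.1 and 3.3 use only that $\delta$ is bounded below. Hence, under (AC) and (AW), every function $z:\Psi\to\mathbb R$ which is bounded below satisfies

$$\big|\mathbb P(\mathcal D_n\le z\text{ on }\Psi)-\mathbb P(G_n\le z\text{ on }\Psi)\big|\le C(r_n+\ell_n)/\sigma_n.$$

This bound for simultaneous one-sided bands involves neither the cardinality nor the entropy of $\Psi$.

**Example 3.7.** Let $\psi_\rho(t)\le Lt$, as is the case when $\rho$ is Lipschitz continuous on $L^1$. This covers the average value at risk, expectiles and the first one-sided moment risk measure. For every $F$ with bounded support, whether discrete, singular or with gaps, Theorem 3.1 gives

$$d_K(T_n,Z_n)\le\frac{CL|J|}{s_n\sqrt n}.$$

Suppose in addition that $\Psi$ is finite and that $F$ has a density bounded away from $0$ and $\infty$ on $J$. Then $b_n$ decays exponentially by the Gaussian tail bound. So $d_K(T_n,M)=O(n^{-1/2})$, although $M$ need not be normal.

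**Example 3.8.** Let $\psi_\rho(t)\le Lt^\beta$ with $0<\beta\le1$. Let $q_F$ be continuously differentiable with $q_F'(u)\asymp u^{-1-\gamma_0}(1-u)^{-1-\gamma_1}$, and assume $\theta:=\max\{1-\beta+\gamma_0,\gamma_1\}<1/2$. Then (AI) and (AR) hold, and $s_n>0$ for large $n$. Substituting $x=q_F(u)$ in (1) shows that all four distances in Theorems 3.1 and 3.3 are

$$O(n^{-1/2})\ \text{ if }\theta<0,\qquad O(n^{-1/2}\log n)\ \text{ if }\theta=0,\qquad O(n^{\theta-1/2})\ \text{ if }0<\theta<1/2.$$

**Discussion.** For $L$-statistics, the bound of Chen and Shao (2007, Theorem 3.3) concerns a single $\psi$ with Lipschitz derivative. The Gaussian approximations of Chernozhukov et al. (2014) concern suprema of linear functionals of $F_n$. Theorem 3.1 allows infinitely many $\psi$, with kinks and unbounded derivatives. It also applies when $\mathcal D_n(\psi)$ is not asymptotically linear, as happens when $F$ is flat at the level of a kink.

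Our results have two limitations. First, $r_n$ depends on $\rho$ only through $\psi_\rho$, so a particular risk measure may converge faster; the mean of unbounded data with three moments is an example. Second, we do not treat the dependent data allowed in the limit theorems of Belomestny and Krätschmer (2012) and Krätschmer et al. (2015).

## 4 Sharpness of the bounds

The order $n^{-1/2}$ in Example 3.7 is optimal already for the mean of symmetric Bernoulli variables. There $T_n$ has atoms of that order near $0$, and $Z_n$ has none near $0$. The slower rates are attained as well.

**Proposition 4.1.** *Let $0<\beta<1$, $\psi(t)=t^\beta$ and $\tilde\psi_n(t)=\min\{t^\beta,n^{1-\beta}t\}$.*

*(i) Let $0<\theta<1/2$ and $q_F'(u)=u^{-\beta-\theta}$. Then the bounds of Theorems 3.1 and 3.3 are $O(n^{\theta-1/2})$ for both $\rho_\psi$ and $\rho_{\tilde\psi_n}$. There is $c>0$ such that, for all large $n$, each of the four distances is at least $cn^{\theta-1/2}$ for one of these two risk measures.*

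*(ii) Let $\rho=\rho_\psi$. For every $F$ satisfying (AW) and (AR) whose support is bounded above, $d_W(T_n,M_n)\asymp r_n$.*

In particular, the logarithm in Example 3.8 cannot be dropped in general. The next result shows that $M_n$ cannot be replaced with $M$ in Theorem 3.3.

**Proposition 4.2.** *Let $F$ be uniform on $[0,1]$ and let $\varepsilon_n\downarrow0$. There is a law-invariant coherent risk measure on $L^1$, satisfying (AC) and $\psi_\rho(t)\le2t$, for which $M$ is a nondegenerate normal variable, $d_K(T_n,M_n)=O(n^{-1/2})$, and $d_K(T_n,M)\ge\varepsilon_n$ for all large $n$.*

## 5 Auxiliary results

Each $I_A$ is a bounded interval, and only finitely many of them are nonempty. For $u\in A$ we have

$$|A|\le u\wedge(1-u)\le2|A|,\qquad 2t_A\le u\le4t_A,\qquad w_A\le4w(u). \tag{4}$$

Since $nv\ge1/2$ on $J_n$ and $nv\le1$ elsewhere, it follows that

$$\sum_Aw_A|I_A|\le8\sqrt n\,r_n,\qquad \sqrt n\int_{J\setminus J_n}w(F)\,v\,dx\le r_n. \tag{5}$$

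We also need a lower bound on slopes. Let $0<p<1$ with $\kappa:=1-\psi_\rho(p)>0$, and put $p^*=p(1+\kappa/2)$. Then $p\le1-\kappa$, so $p^*<1$, and $\psi(p^*)\le(1+\kappa/2)\psi(p)\le1-\kappa/2$ for $\psi\in\Psi$. As $\psi'(t)\ge(1-\psi(t))/(1-t)$ and $\psi'$ is nonincreasing,

$$\psi'\ge\frac{\kappa}{1-p}\ \text{ on }[0,p],\qquad \psi'\ge\frac{\kappa}{2(1-p)}\ \text{ on }[0,p^*]. \tag{6}$$

For a bounded interval $I$ put $\|g\|_I=\sup_t\big|\int_{I\cap]-\infty,t]}g\,dx\big|$. The first tool is a coupling in these seminorms.

**Proposition 5.1.** *For every $m\ge1$, a sample of size $m$ from $F$ and a Brownian bridge $B$ can be defined on one probability space so that, for all $A\in\mathcal A$,*

$$\mathbb E\,\big\|F_m-F-m^{-1/2}B(F)\big\|_{I_A}\le C|I_A|/m.$$

We use the conditional quantile scheme of Komlós et al. (1975) and expand the error level by level, as do Koltchinskii (1994) and Rio (1994). No logarithm appears because we bisect the intervals $I_A$ by length rather than by probability. This makes the integrated errors summable for every $F$.

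The second tool splits the approximation error into two independent parts. Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\lambda_i=n_i/n\ge1/3$.

**Proposition 5.2.** *Assume (AC) and (AW). On some probability space there are a sample of size $n$ from $F$ and two independent triples $(B_i,\Delta_i,\Delta_i')$, $i=1,2$, with Brownian bridges $B_i$ and nonnegative variables $\Delta_i,\Delta_i'$, such that for $B=\sqrt{\lambda_1}B_1+\sqrt{\lambda_2}B_2$,*

$$|T_n-Z_n|\le\Delta_1+\Delta_2,\qquad \mathbb E\Delta_i\le Cr_n,$$

$$\sup_{\psi\in\Psi}|\mathcal D_n(\psi)-G_n(\psi)|\le\Delta_1'+\Delta_2',\qquad \mathbb E\Delta_i'\le C(r_n+\ell_n).$$

The splitting lets us pass to the Kolmogorov distance without the usual square root. The comparison through random intervals is as in Chen and Shao (2007), and a blockwise version for scalar sums appears in Jirak (2026, Section 8).

Call $h$ a *direction* if $h(u)=\mathbb E[\zeta B(u)]$ for a standard normal $\zeta$ in the closed linear span of $B$. Then $h$ is continuous, $|h(u)|\le\sqrt{u(1-u)}$, and $B-\zeta h$ is independent of $\zeta$.

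**Lemma 5.3.** *Let $(B_i,\Delta_i)$, $i=1,2$, be independent pairs of a Brownian bridge and a nonnegative variable, and let $B=\sqrt{\lambda_1}B_1+\sqrt{\lambda_2}B_2$. Let $\Gamma:C[0,1]\to\mathbb R$ and $\mathcal C\subseteq C[0,1]$ be Borel. Suppose that for some direction $h$ and some $c>0$,*

$$\Gamma(y+zh)-\Gamma(y)\ge cz\qquad\text{whenever } z>0\text{ and }y,\ y+zh\in\mathcal C.$$

*If $|T-\Gamma(B)|\le\Delta_1+\Delta_2$, then*

$$d_K(T,\Gamma(B))\le\mathbb P(B\notin\mathcal C)+\frac3c\,(\mathbb E\Delta_1+\mathbb E\Delta_2).$$

*Proof.* If exactly one of $T$ and $\Gamma(B)$ is at most $t$, then $|\Gamma(B)-t|\le2\Delta_i$ for some $i$. Consider $i=1$. Write $B_2=\zeta_2h+B_2^\perp$, where $\zeta_2$ is standard normal and independent of $(B_1,\Delta_1,B_2^\perp)$. Given this triple, the values of $\zeta_2$ for which $B\in\mathcal C$ and $|\Gamma(B)-t|\le2\Delta_1$ form a set of diameter at most $4\Delta_1/(c\sqrt{\lambda_2})$. The standard normal density is less than $2/5$, so this set has probability at most $3\Delta_1/c$. The case $i=2$ is symmetric. $\square$

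The last tool is a smoothness property of the law of $T_n$. Its proof follows the stratification method described by Davydov et al. (1998). Let $\mathcal G$ be the set of $g\in C^1(\mathbb R)$ with $|g|\le1$ and bounded derivative.

**Proposition 5.4.** *Under (AC) and (AD) there are events $E_n$ and a constant $L$ such that $\mathbb P(E_n^c)\le L/n$ and $|\mathbb E[g'(T_n)1_{E_n}]|\le L$ for all $n$ and all $g\in\mathcal G$.*

## 6 Proofs of Propositions 5.1, 5.2 and 5.4

**Proof of Proposition 5.1.** Starting from $B$, we define counts $N(u)$ on a growing deterministic set of nodes in $[0,1]$. Initially $N(0)=0$ and $N(1)=m$. Put $R(u)=N(u)-mu-\sqrt m\,B(u)$.

*Step 1: inserting a node.* Let $l<u<r$, where $l$ and $r$ are adjacent nodes. Put $p=(u-l)/(r-l)$, $\nu=N(r)-N(l)$ and

$$\xi=\frac{B(u)-(1-p)B(l)-pB(r)}{\sqrt{(r-l)p(1-p)}}.$$

Then $\xi$ is standard normal and independent of the values of $B$ at the earlier nodes. Define $N(u)-N(l)$ as the quantile of the binomial law with parameters $\nu,p$ at level $\Phi(\xi)$, where $\Phi$ is the standard normal distribution function.

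By induction, the counts at the current nodes are functions of the values of $B$ there. They also have the joint law of the counting function of $m$ independent uniform variables. Moreover,

$$R(u)=(1-p)R(l)+pR(r)+\eta_u,\qquad \eta_u=N(u)-N(l)-\nu p-\sqrt{m(r-l)p(1-p)}\;\xi. \tag{7}$$

In their order of insertion, the $\eta_u$ are martingale differences. The variable $\nu$ is binomial with mean $m(r-l)$, so

$$\mathbb E\big(\sqrt\nu-\sqrt{\mathbb E\nu}\big)^2\le\operatorname{Var}\nu/\mathbb E\nu\le1.$$

Applying Lemma A.1 conditionally on $\nu$, we get $\|\eta_u\|_2\le c_0+1/2=:c_1$.

By (7), inserting $u$ changes the piecewise linear interpolant of $R$ by $\eta_u\varphi_u$. Here $\varphi_u$ is the tent function which equals $1$ at $u$ and vanishes outside $]l,r[$.

*Step 2: choice of nodes.* We may ignore those $A$ with $|I_A|=0$. At stage $0$ insert $\frac12,\frac14,\frac34,\frac18,\frac78,\dots$ until the endpoints of all remaining $A$ are nodes. Each of these points bisects an interval with an endpoint in $\{0,1\}$, where $R$ vanishes. So (7) gives $\|R(u)\|_2\le2c_1$ at all of them.

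At stage $j\ge1$, for each $A$, put $x_{j,i}=\inf I_A+i2^{-j}|I_A|$. Insert the points $F(x_{j,i})$ with $i$ odd and $0<i<2^j$ in increasing order, skipping those which are nodes already. Let $R_j$ be the interpolant after stage $j$. Clearly $\mathbb E\|R_0(F)\|_{I_A}\le2c_1|I_A|$.

Fix $A$ and $j\ge1$. Tents inserted for other members of $\mathcal A$ vanish on $A$. If $u=F(x_{j,i})$ is new, then $\varphi_u(F)$ vanishes on $I_A\setminus[x_{j,i-1},x_{j,i+1}]$. This holds because $F$ is monotone and each of $x_{j,i\pm1}$ is either an endpoint of $I_A$ or mapped by $F$ to an earlier node.

These intervals do not overlap, and the primitive of $(R_j-R_{j-1})(F)$ is monotone on each of them. Hence $\|(R_j-R_{j-1})(F)\|_{I_A}$ is the largest absolute partial sum of at most $2^{j-1}$ martingale differences $\eta_u\int_{I_A}\varphi_u(F)\,dx$. The integrals are deterministic and at most $2^{1-j}|I_A|$. Doob's inequality yields

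$$\mathbb E\|(R_j-R_{j-1})(F)\|_{I_A}\le2c_1\,2^{(1-j)/2}|I_A|. \tag{8}$$

*Step 3: passing to the limit.* There are countably many nodes. Using a regular conditional distribution, we find on an extension of the probability space independent uniform variables $U_1,\dots,U_m$ with $N(u)=\#\{k:U_k\le u\}$ at all nodes. This formula extends $N$, and hence $R$, to $[0,1]$. For $X_k=q_F(U_k)$ we have

$$R(F)=m\,[F_m-F-m^{-1/2}B(F)].$$

Let $x$ be a continuity point of $F$ in the interior of $I_A$. The nodes enclosing $F(x)$ converge to $F(x)$, and $R$ is almost surely continuous there. Hence $R_j(F(x))\to R(F(x))$ almost surely. Since $|R_j|\le\sup|R|<\infty$, Fubini's theorem and bounded convergence give $\int_{I_A}|R_j(F)-R(F)|\,dx\to0$ almost surely. Summing (8) over $j$ completes the proof. $\square$

**Proof of Proposition 5.2.** Take two independent couplings from Proposition 5.1, of sizes $n_1$ and $n_2$, for the same intervals $I_A$. Denote their empirical distribution functions by $F^{(i)}$ and their bridges by $B_i$, and put $H^{(i)}=F+n_i^{-1/2}B_i(F)$. For the pooled sample,

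$$F_n=\sum_i\lambda_iF^{(i)},\qquad H_n=\sum_i\lambda_iH^{(i)}.$$

*Step 1: the tails.* By (2), for every $\psi\in\Psi$,

$$\int_{J\setminus J_n}|\psi(F_n)-\psi(F)|\,dx\le Q_1+Q_2,\qquad Q_i=\int_{J\setminus J_n}w(F)\,|F^{(i)}-F|\,dx.$$

Since $\mathbb E|F^{(i)}-F|\le2v$, (5) gives $\sqrt n\,\mathbb EQ_i\le2r_n$.

*Step 2: comparison on $I_A$.* Fix $A$ and $\psi$. Let $\chi(t)=\psi(t)$ for $t\ge t_A$, and $\chi(t)=t\psi(t_A)/t_A$ for $t<t_A$. Then $\chi$ is concave on $\mathbb R$, and

$$0\le\chi'\le w_A,\qquad |\psi(t)-\chi(t)|\le w_A(t_A-t)^+\quad(t\in\mathbb R). \tag{9}$$

For bounded nondecreasing functions $g_1,g_2$ on $I_A$ we claim that

$$\Big|\int_{I_A}[\chi(g_1)-\chi(g_2)]\,dx\Big|\le w_A\|g_1-g_2\|_{I_A}. \tag{10}$$

Indeed, $\chi(g_1)-\chi(g_2)\le\chi'(g_2)(g_1-g_2)$ and $\chi'(g_2)=\int_0^{w_A}1_{\{\chi'(g_2)>z\}}\,dz$. Each set $\{\chi'(g_2)>z\}$ is an initial segment of $I_A$. This proves the upper bound, and the lower bound follows by symmetry.

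The function $H_n$ is not monotone. We therefore introduce

$$\bar H^{(i)}(x)=\max_{0\le u\le F(x)}\{u+n_i^{-1/2}B_i(u)\},\qquad \bar H=\sum_i\lambda_i\bar H^{(i)}.$$

Then $\bar H$ is nondecreasing and $\bar H\ge H_n$. Apply (10) to $F_n$ and $\bar H$, and use (9). This bounds $\big|\int_{I_A}[\psi(F_n)-\psi(H_n)]\,dx\big|$ by

$$w_A\Big(\|F_n-H_n\|_{I_A}+\int_{I_A}\big[2(\bar H-H_n)+(t_A-F_n)^++(t_A-H_n)^+\big]dx\Big).$$

By convexity this is at most $w_A(Q_{A,1}+Q_{A,2})$, where

$$Q_{A,i}=\|F^{(i)}-H^{(i)}\|_{I_A}+\int_{I_A}\big[2(\bar H^{(i)}-H^{(i)})+(t_A-F^{(i)})^++(t_A-H^{(i)})^+\big]dx$$

does not depend on $\psi$.

Lemma A.2(a) gives $\mathbb E[\bar H^{(i)}-H^{(i)}]\le1/(2n_i)$ pointwise. Next let $x\in I_A$ and $p=F(x)\ge2t_A$, and let $Y$ be $F^{(i)}(x)$ or $H^{(i)}(x)$. Then

$$(t_A-Y)^+\le(|Y-p|-p/2)^+\le(Y-p)^2/(2p),$$

and the right side has mean at most $1/(2n_i)$. Together with Proposition 5.1, this gives $\mathbb EQ_{A,i}\le C|I_A|/n$. By (5), the first assertion holds with

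$$\Delta_i=\sqrt n\Big(Q_i+\sum_Aw_AQ_{A,i}\Big).$$

*Step 3: linearization.* The measure $\mu=-d\chi'$ has mass at most $w_A$. Taylor's formula gives, for real $p$ and $y$,

$$0\le\chi(p)+\chi'(p)(y-p)-\chi(y)\le\int\big(|y-p|-|t-p|\big)^+\mu(dt).$$

Put $Y_{A,i}=n_i^{-1/2}\sup_A|B_i|$. On $I_A$ we have $\chi(F)=\psi(F)$ and $\chi'(F)=\psi'(F)$, and by convexity

$$\big(|H_n-F|-|t-F|\big)^+\le\sum_iY_{A,i}\,1_{\{|F-t|\le Y_{A,i}\}}.$$

Using (9) once more, we obtain

$$\Big|\int_{I_A}[\psi(H_n)-\psi(F)-\psi'(F)(H_n-F)]\,dx\Big|\le w_A\sum_i\big[Q_{A,i}+Y_{A,i}\,\omega_A(2Y_{A,i})\big].$$

Let $\varepsilon_A=\sqrt{|A|/n}$. Covering an interval by intervals of length $\varepsilon_A$ gives $\omega_A(2y)\le(1+2y/\varepsilon_A)\,\omega_A(\varepsilon_A)$. Lemma A.2(b) gives $\mathbb EY_{A,i}^2\le C\varepsilon_A^2$. All bounds in Steps 1 and 2 were uniform in $\psi$, so the second assertion holds with

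$$\Delta_i'=2\Delta_i+\sqrt n\sum_Aw_A\,Y_{A,i}\,(1+2Y_{A,i}/\varepsilon_A)\,\omega_A(\varepsilon_A).\qquad\square$$

**Proof of Proposition 5.4.** Choose a probability density $f_0\in C^1(\mathbb R)$ which is positive exactly on $U=\,]x_1,x_2[$ and has finite Fisher information $\mathcal I$, for instance a squared sine arch. By (AD),

$$dF=\varepsilon f_0\,dx+(1-\varepsilon)\,dP_1$$

for some $\varepsilon\in\,]0,1[$ and some law $P_1$. Generate each observation by first drawing its component, and let $m$ be the number of observations drawn from $f_0$.

Take $\kappa$ and $p^*$ as in (6) for $p=F(x_2)$, and put

$$E_n=\{m\ge\varepsilon n/2,\ F_n(x_2)\le p^*\}.$$

Chebyshev's inequality gives $\mathbb P(E_n^c)=O(1/n)$.

Condition on the components and on the observations drawn from $P_1$. These determine $E_n$, since all other observations lie below $x_2$. Now $T_n=\Gamma(y)$, where $y\in U^m$ has density $\pi=f_0^{\otimes m}$. The function $\Gamma$ is convex by sublinearity of $\rho$, because $F_n$ is the distribution function of a position taking the sample values on $n$ fixed, equally likely events.

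Let $\mathbf a=-n^{-1/2}(1,\dots,1)$, and move $y$ to $y+z\mathbf a\in U^m$ with $z>0$. Then $F_n$ increases pointwise and changes only on $U$, and the increment has integral $mzn^{-3/2}$. On $E_n$ the values of $F_n$ on $U$ stay in $[0,p^*]$. So (6) shows that $\Gamma$ has slope at least $\kappa\varepsilon/4$ along $\mathbf a$.

Apply Lemma A.3 on each line parallel to $\mathbf a$ and use Fubini's theorem. On $E_n$ we get

$$\Big|\int g'(\Gamma)\,\pi\,dy\Big|\le\frac8{\kappa\varepsilon}\int|\partial_{\mathbf a}\pi|\,dy\le\frac8{\kappa\varepsilon}\sqrt{\frac{m\mathcal I}{n}}\le\frac{8\sqrt{\mathcal I}}{\kappa\varepsilon}.$$

The second inequality holds because $\partial_{\mathbf a}\pi/\pi$ is a sum of $m$ independent centered variables of variance $\mathcal I/n$. $\square$

## 7 Proof of the main results

**Proof of Theorem 3.1.** The Wasserstein bound is contained in Proposition 5.2. For the Kolmogorov bound, fix $x_1<x_2$ in $J_n$, and put $p_i=F(x_i)$ and $\kappa=1-\psi_\rho(p_2)$. Assume that $s:=(x_2-x_1)\sqrt{p_1}\,\kappa>0$.

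Write $Z_n=\Gamma(B)$, where $\Gamma$ is continuous by (2). Let $h$ be the direction given by $\zeta=B(p_1)/\sqrt{p_1(1-p_1)}$. Then $h\ge0$ everywhere, and $h\ge\sqrt{p_1}(1-p_2)$ on $[p_1,p_2]$. Put

$$\mathcal C=\{y\in C[0,1]:|y(u)|\le\sqrt n\,\kappa u/2\ \text{ for all }u\ge p_1\}.$$

For $y\in\mathcal C$, the function $F+n^{-1/2}y(F)$ maps $[x_1,x_2]$ into $[0,p_2(1+\kappa/2)]$. We use (6) on $[x_1,x_2]$, and the monotonicity of $\psi$ on the rest of $J_n$. This verifies the hypothesis of Lemma 5.3 with $c=s/2$.

Finally, $r_n\ge(x_2-x_1)/(2\sqrt n)$. By Lemma A.2(c) and Markov's inequality,

$$\mathbb P(B\notin\mathcal C)\le\frac4{\kappa\sqrt{np_1}}\le\frac{8r_n}{s}.$$

Thus $d_K(T_n,Z_n)\le Cr_n/s$, and we optimize over $x_1$ and $x_2$. $\square$

**Proof of Theorem 3.3.** Proposition 5.2 gives $|T_n-M_n|\le\Delta_1'+\Delta_2'$, and hence the Wasserstein bound.

Let $\sigma_n>0$. The element of least norm in the closed convex hull of $\{G_n(\psi):\psi\in\Psi\}$ in $L^2$ has the form $\sigma_n\zeta$, with $\zeta$ standard normal. By the projection theorem, the corresponding direction $h$ satisfies

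$$\int_{J_n}\psi'(F)h(F)\,dx=\mathbb E[\zeta G_n(\psi)]\ge\sigma_n\qquad(\psi\in\Psi). \tag{11}$$

The variable $M_n$ is a lower semicontinuous function of $B$. Lemma 5.3, with $\mathcal C=C[0,1]$ and $c=\sigma_n$, gives the Kolmogorov bound.

For the variable $\zeta$ used in the proof of Theorem 3.1, (6) gives $\mathbb E[\zeta G_n(\psi)]\ge s$ on the convex hull of $\Psi$. Hence $\sigma_n\ge s_n$.

Now assume (AR). If $|A|>1/n$, then $I_A=F^{-1}(A)$ by (4). So $f\ge|A|/(\Lambda|I_A|)$ on $I_A$, and $\omega_A(\varepsilon)\le\Lambda\varepsilon|I_A|/|A|$. It follows that

$$\sqrt{|A|}\;\omega_A\big(\sqrt{|A|/n}\big)\le\Lambda|I_A|/\sqrt n.$$

If $|A|\le1/n$, the same inequality follows from $\omega_A\le|I_A|$. By (5), $\ell_n\le8\Lambda r_n$. $\square$

**Proof of Theorem 3.4.** We have $\psi(F)\le2w(F)v$ where $0<F\le1/2$, and $1-\psi(F)\le2v$ where $F>1/2$. By dominated convergence $\delta$ is continuous on $\Psi$, so $S$ is nonempty and compact.

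If $\psi_k\to\psi$ in $\Psi$, then $\psi_k'\to\psi'$ outside a countable set, by concavity. Since $F$ is injective on $J$, it follows that $\psi_k'(F)\to\psi'(F)$ almost everywhere on $J$. By (AI), the variable $\int_Jw(F)|B(F)|\,dx$ is integrable. It dominates $\sup_\Psi|G|$, and dominated convergence shows that $G$ has continuous paths almost surely. By compactness,

$$M_n^*:=\sup_{\psi\in\Psi}\{G(\psi)-\sqrt n\,\delta(\psi)\}\ \downarrow\ M.$$

Therefore $b_n\to0$. The inequality $\sigma\ge s_n$ is proved like $\sigma_n\ge s_n$.

The first and last terms of $e_n$ tend to zero by (AI). The summands of $\ell_n$ are bounded by $w_A\sqrt{|A|}\,|F^{-1}(A)|$, which is summable by (4) and (AI). Each summand tends to zero, because $q_F(F(x))=x$ on $J$ and $q_F$ is uniformly continuous on the closure of $A$. Thus $e_n\to0$.

(i) Add $\int_{J\setminus J_n}w(F)|B_i(F)|\,dx$ to $\Delta_i'$, and call the result $\Delta_i''$. Then

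$$|T_n-M_n^*|\le\Delta_1''+\Delta_2'',\qquad \mathbb E\Delta_i''\le Ce_n.$$

Since $M_n^*\ge M$, we have $d_W(M_n^*,M)=b_n$. The triangle inequality proves (i).

(ii) Let $\sigma>0$, and choose $\zeta$ and $h$ as in (11), with $G$, $J$, $\sigma$ in place of $G_n$, $J_n$, $\sigma_n$. The set $\mathcal C=\{y:\int_Jw(F)|y(F)|\,dx<\infty\}$ contains $h$, and it contains $B$ almost surely. Lemma 5.3 gives $d_K(T_n,M_n^*)\le Ce_n/\sigma$.

Given $B-\zeta h$, the variable $M$ is a convex function of $\zeta$ with slope at least $\sigma$. Hence, for all $t$ and all $\varepsilon>0$,

$$\mathbb P(M\le t<M_n^*)\le\mathbb P(M_n^*-M>\varepsilon)+\mathbb P(t-\varepsilon<M\le t)\le b_n/\varepsilon+\varepsilon/\sigma.$$

Optimizing over $\varepsilon$ proves (ii).

(iii) Under (AD), $s_n>0$ for large $n$, so $\sigma>0$. Applying Lemma A.3 conditionally on $B-\zeta h$ gives $|\mathbb Eg'(M)|\le2/\sigma$ for $g\in\mathcal G$.

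We finish with a standard smoothing argument. For $g\in\mathcal G$ let $g_\varepsilon(t)=\mathbb Eg(t+\varepsilon\xi)$, with $\xi$ standard normal. This function has Lipschitz constant at most $1/\varepsilon$. The class $\mathcal G$ is invariant under translation. Integrating the bound just obtained, and that of Proposition 5.4, over translates of $g$ gives

$$|\mathbb E(g-g_\varepsilon)(M)|\le2\varepsilon/\sigma,\qquad |\mathbb E(g-g_\varepsilon)(T_n)|\le L\varepsilon+2L/n.$$

Taking the supremum over $g\in\mathcal G$, we obtain

$$2\,d_{TV}(T_n,M)\le(L+2/\sigma)\,\varepsilon+2L/n+d_W(T_n,M)/\varepsilon.$$

Choose $\varepsilon=\sqrt{e_n+b_n}$ and use (i). The term $2L/n$ is absorbed, since $\sqrt n\,r_n$ is positive and nondecreasing. $\square$

**Proof of Corollary 3.5.** The hypotheses make $F$ strictly increasing on $J$, so Theorem 3.4 applies. Under (3), Remark 3.2 provides $x_1<x_2$ in $J$ with $\psi_\rho(F(x_2))<1$. On some subinterval of $]x_1,x_2[$ the derivative of $F$ is continuous and bounded away from zero. This gives (AD). $\square$

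**Proof of Proposition 4.1.** (i) The upper bounds follow as in Example 3.8, uniformly in the two risk measures, because $\tilde\psi_n\le\psi$.

The functions $\psi$ and $\tilde\psi_n$ agree at $0$ and on $[1/n,1]$. Hence $\rho_\psi(F_n)=\rho_{\tilde\psi_n}(F_n)$, whereas

$$a_n:=\sqrt n\,[\rho_\psi(F)-\rho_{\tilde\psi_n}(F)]=\Big(\frac1{1-\theta}-\frac1{2-\beta-\theta}\Big)n^{\theta-1/2}>0.$$

Mark the objects belonging to $\tilde\psi_n$ by a tilde. Then $\tilde T_n=T_n+a_n$, $\tilde Z_n\le Z_n$ and $\tilde M_n=M_n$. For $d\in\{d_W,d_K\}$, translation invariance gives

$$d(T_n,Z_n)+d(\tilde T_n,\tilde Z_n)\ge d(Z_n+a_n,\tilde Z_n).$$

For $d_W$ the right side is at least $a_n$. For $d_K$ it is at least $\sup_t\mathbb P(t-a_n<\tilde Z_n\le t)$. By (2) and (AI), $\mathbb E|\tilde Z_n|$ is bounded, so some fixed interval carries at least half the mass of every $\tilde Z_n$. Covering it by intervals of length $a_n$ shows that the supremum is at least $ca_n$. The argument for $M_n$ is the same.

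(ii) Theorem 3.3 gives the upper bound. Put $k(y)=1+\beta(y-1)-y^\beta$, so that $k(y)\ge c_\beta\min\{(y-1)^2,1\}$ for $y\ge0$. Since $M_n$ is centered,

$$d_W(T_n,M_n)\ge-\mathbb ET_n=\sqrt n\int_JF^\beta\,\mathbb Ek(F_n/F)\,dx.$$

Let $0<p=F(x)\le1/2$ and $Y=F_n(x)/p$. If $np\le1$, then $\mathbb P(Y=0)\ge1/4$. If $np>1$, then $\mathbb E(Y-1)^2\ge1/(2np)$ and $\mathbb E(Y-1)^4\le4/(np)^2$. The Paley–Zygmund inequality then gives $\mathbb P\big((Y-1)^2\ge1/(4np)\big)\ge1/64$. Therefore

$$d_W(T_n,M_n)\ge\frac{c_\beta'}{\sqrt n}\int_{\{0<F\le1/2\}}w(F)\min\{1,nF\}\,dx.$$

The last integral is bounded away from zero, and it dominates the corresponding part of the integral in (1). The remaining part of that integral is at most $2|\{1/2<F<1\}|<\infty$. This proves the lower bound. $\square$

**Proof of Proposition 4.2.** Choose $a_n$ strictly decreasing to $0$ with $a_n/(\sqrt{\varepsilon_n}+n^{-1/2})\to\infty$. Choose a continuous, strictly increasing $k:[0,\frac1{20}]\to[0,\frac1{20}]$ with $k(0)=0$ and $k(a_n)\le1/n$ for large $n$. Let $\Psi$ consist of the functions

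$$\psi_z(t)=t+t(1-t)\big[\tfrac12+z(1-2t)-k(|z|)\big],\qquad |z|\le\tfrac1{20}.$$

They are concave with slopes in $[0,2]$, and they form a compact set. So $\rho=\sup_\Psi\rho_\psi$ satisfies (AC) on $L^1$, and $\psi_\rho(t)\le2t$.

We have $\delta(\psi_z)=k(|z|)/6$. Hence $S=\{\psi_0\}$, and $M$ is a nondegenerate normal variable. By Theorem 3.3, both $d_K(T_n,M_n)$ and $e_n$ are $O(n^{-1/2})$.

Next, $G(\psi_z)-G(\psi_0)=z\xi-k(|z|)\xi'$, where $\xi$ and $\xi'$ are nondegenerate centered normal variables. The choice $z=a_n\operatorname{sign}\xi$ gives $b_n\ge a_n\mathbb E|\xi|-n^{-1/2}/6$. By Theorem 3.4(i), $d_W(T_n,M)\ge ca_n$ for large $n$.

The second moments of $T_n$ are bounded, since $|T_n|\le2\sqrt n\int_0^1|F_n-F|\,dx$. By Chebyshev's inequality there is $L$ with $d_W(T_n,M)\le2t\,d_K(T_n,M)+L/t$ for all $t>0$ and all $n$. Optimizing over $t$ gives $d_K(T_n,M)\ge c'a_n^2\ge\varepsilon_n$ for large $n$. $\square$

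## A Appendix

**Lemma A.1.** *Let $\xi$ be standard normal, and let $Y$ be the quantile at level $\Phi(\xi)$ of the binomial law with parameters $m\ge0$ and $p\in\,]0,1[$. Then $\|Y-mp-\sqrt{mp(1-p)}\,\xi\|_2\le c_0$ for an absolute constant $c_0$.*

*Proof.* We use the following theorem of Rio (2009); see also Bobkov (2018). If $Y_1,\dots,Y_m$ are independent and centered with $\sum_k\mathbb EY_k^2=1$, then the quadratic Wasserstein distance between $\sum_kY_k$ and $\xi$ is at most $c_0(\sum_k\mathbb EY_k^4)^{1/2}$.

The case $m=0$ is trivial. Otherwise apply the theorem to centered Bernoulli variables divided by $a=\sqrt{mp(1-p)}$, for which $\sum_k\mathbb EY_k^4\le a^{-2}$. The quantile coupling attains the distance, and multiplying by $a$ gives the claim. $\square$

**Lemma A.2.** *Let $B$ be a Brownian bridge, $0<p<1$, $m\ge1$ and $A\in\mathcal A$. Then:*

*(a) $\mathbb E\max_{0\le u\le p}\{u-p+m^{-1/2}[B(u)-B(p)]\}\le1/(2m)$.*

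*(b) $\mathbb E\sup_{u\in A}B(u)^2\le C|A|$.*

*(c) $\mathbb E\sup_{u\ge p}|B(u)|/u\le2/\sqrt p$.*

*Proof.* (a) The process $(B(p-t)-B(p))_{0\le t\le p}$ has the law of $B$ restricted to $[0,p]$. The classical formula for a bridge crossing a line gives, for $y>0$,

$$\mathbb P\Big(\max_{0\le t\le1}\{B(t)-\sqrt m\,t\}>y\Big)=e^{-2y(y+\sqrt m)}\le e^{-2y\sqrt m}.$$

Integrate over $y$ and divide by $\sqrt m$.

(b) By symmetry we may assume $A\subseteq[0,2|A|]$. Write $B(u)=W(u)-uW(1)$ with a Brownian motion $W$, and apply Doob's inequality.

(c) The process $B(u)/u$ has the law of $W((1-u)/u)$. Apply Doob's inequality on $[0,1/p]$. $\square$

**Lemma A.3.** *Let $U$ be an open interval, and let $\Gamma$ be convex on $U$ with slope at least $c>0$. Let $\pi\in C^1(\mathbb R)$ be nonnegative and vanish outside $U$, with $\pi$ and $\pi'$ integrable. Then, for $g\in\mathcal G$,*

$$\Big|\int_Ug'(\Gamma)\,\pi\,dt\Big|\le\frac2c\int|\pi'|\,dt.$$

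*Proof.* Almost everywhere $g'(\Gamma)=(g\circ\Gamma)'/\Gamma'$, and $1/\Gamma'$ is nonincreasing with values in $]0,1/c]$. For $[a,b]\subset U$, the second mean value theorem and integration by parts give

$$\Big|\int_a^bg'(\Gamma)\,\pi\,dt\Big|\le\frac1c\sup_{a\le z\le b}\Big|\int_a^z(g\circ\Gamma)'\,\pi\,dt\Big|\le\frac1c\Big(2\sup\pi+\int|\pi'|\,dt\Big).$$

Since $\pi$ vanishes at $\pm\infty$, we have $2\sup\pi\le\int|\pi'|\,dt$. Now let $[a,b]$ increase to $U$. $\square$
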